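# Regret Exponents for PAC-Bayesian Aggregation of Polynomial Decision Rules with Tiered Cutoffs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the utility-based Gibbs posterior of Pellatt and Sun, which aggregates polynomial decision rules under normal priors with a fixed variance. We assume that payoffs are bounded, that the covariates have a bounded density on $[-1/2,1/2]^d$, that the largest model has $q\le n$ parameters, and that every model has at least inverse-polynomial prior weight. Rates are stated up to logarithmic factors. The Kullback–Leibler divergence in the training sample bound can be replaced by its power $\gamma=d/(d+1)$, and by no smaller power. When the cutoff implied by the payoffs is piecewise polynomial of degree at most $k$, this gives the Gibbs rule regret $\min\{\sqrt{q/n},\,n^{-1/(2+2\gamma k)}\}$ relative to the best rule of degree $k$. If $n^\tau\le q\le n^{1-\tau}$ for some $\tau>0$, this worst-case rate is exact. For a known two-valued cutoff and a correctly specified model, it is a lower bound for the Gibbs rule at every temperature, and for the majority vote at every temperature up to $\exp(n^{\tau/(2d)})$. With one covariate, a cubic optimal rule and $q\ge n^{3/5}$, the rate is $n^{-1/5}$, whereas a constant cutoff gives $n^{-1/2}$. Including the cutoff as an additional regressor restores the root-$n$ rate.

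JEL Classification: C11, C14, C25, C44

Keywords: binary decision, Gibbs posterior, lower bound, majority vote, maximum utility, model aggregation

## 1 Introduction

The payoffs from a binary decision often depend on the bracket that a case falls into. A lender with a social mandate, for example, may accept a lower repayment probability from applicants below a poverty line than from those above it. In the framework of Elliott and Lieli (2013), such preferences are summarized by a known cutoff $c(x)$. The decision maker acts when a fitted index $m(x,\theta)$ exceeds $c(x)$. Because the cutoff is known and does not raise the VC dimension of a linear class of indices, one would not expect its shape to affect how quickly a good rule can be learned. For penalized maximum utility, as in Su (2021), the distribution-free guarantees are indeed the same for every cutoff.

Pellatt and Sun (n.d.), henceforth PS, propose aggregation in place of selection. Their main procedure puts a prior on the degree of a polynomial index, gives the coefficients independent $N(0,\sigma^2)$ priors, and tilts this distribution by empirical utility. Following Maurer (2004), Catoni (2007) and Alquier et al. (2016), they bound the generalization error of a posterior $\rho$ by a multiple of roughly $\sqrt{D_{\mathrm{KL}}(\rho,\pi)/n}$. Their procedure outperforms penalized maximum utility in four simulation designs, all of which have a constant or linear cutoff.

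We ask how far these guarantees can be improved for this prior. The answer depends on the cutoff. If $c$ is a polynomial, then

$$\operatorname{sign}[m-c]=\operatorname{sign}\big[\{c+t(m-c)\}-c\big]\qquad\text{for every }t>0,\tag{1}$$

so every polynomial rule has a representative with bounded coefficients. If $c$ has two tiers, one index must be compared with both, and this rescaling is unavailable. A narrow feature at the boundary between the tiers then requires large coefficients, which the prior penalizes heavily. Noise inside a single tier can still be fitted cheaply through (1). As a result, the prior and the sample can both favor the noise over the feature, and no temperature can correct this.

Several earlier results are related. Alquier et al. (2016) obtain a root-$n$ rate, up to a logarithm, for linear classifiers with normal priors under a regularity condition on the covariates. Their rules have no offset and are therefore scale invariant. Grünwald and Langford (2007) and Zhu et al. (2026) prove lower bounds for Bayesian and PAC-Bayesian classifiers using discrete classes built for that purpose. Castillo (2008) and van der Vaart and van Zanten (2011) show that overly smooth Gaussian priors can give slow rates for rough regression functions. We borrow the method of comparing prior masses from this literature. In our example, however, the optimal rule lies in a model of fixed dimension, and the temperature may be chosen with full knowledge of the data generating process (DGP).

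It is also known that the KL divergence can overstate complexity; see Livni and Moran (2020). Catoni (2007) addresses this by localizing the prior, and Audibert and Bousquet (2007) by chaining. We keep the divergence from the original prior and lower its exponent. Assigning each parameter its own effective dimension is an idea from Shawe-Taylor et al. (1998). The exponent $d+1$ that governs this dimension is familiar from small ball estimates for analytic Gaussian fields (van der Vaart and van Zanten, 2009) and, for $d=1$, from the overcrowding of zeros of Gaussian power series (Krishnapur, 2006). We prove the version needed here directly, for an arbitrary measurable cutoff.

We make three contributions. All assume bounded payoffs, a bounded covariate density on $[-1/2,1/2]^d$, and the prior in Assumption 2, and all are stated here up to logarithms.

1. The divergence in the training sample bound can be raised to the power $\gamma=d/(d+1)$, and this power is optimal.
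2. For piecewise polynomial cutoffs, this improves the regret exponent relative to rules of degree $k$ from $1/(2+2k)$, which the oracle inequality of PS gives, to $1/(2+2\gamma k)$.
3. When the largest model has between $n^\tau$ and $n^{1-\tau}$ parameters, a two-tier example matches our upper bound. It covers the Gibbs rule at every temperature and the majority vote at every temperature up to $\exp(n^{\tau/(2d)})$. The preferences in the example are fixed, while the DGP depends on $n$.

Section 2 sets out the framework. Sections 3 and 4 give the upper and lower bounds. Section 5 shows that one additional parameter removes the problem, and Section 6 concludes. The appendix contains all proofs.

## 2 Decision Framework

### 2.1 Model

A decision maker observes $X$ and takes an action $a(X)\in\{-1,1\}$ before $Y\in\{-1,1\}$ is realized. Her utility-based loss is $\psi(X,Y)1\{Y\ne a(X)\}$, where

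$$\psi(x,1)=b(x)[1-c(x)],\qquad \psi(x,-1)=b(x)c(x),$$

and the functions $b$ and $c$ are known.

**Assumption 1** *(i) The sample $\{(X_i,Y_i)\}_{i=1}^n$ is iid. (ii) $X$ takes values in $\mathcal X=[-1/2,1/2]^d$ and has a Lebesgue density bounded by $B$. (iii) The functions $b$ and $c$ are measurable, with $0<b\le1$ and $0<c<1$.*

Let $R(a)$ be the expected loss and $R_n(a)$ its sample counterpart. Put $P(x)=\Pr(Y=1\mid X=x)$ and $\operatorname{sign}(0)=-1$. The rule $a^*=\operatorname{sign}(P-c)$ is optimal, and the regret of a rule $a$ is

$$\Delta(a)=R(a)-R(a^*)=E\big[b(X)\,|P(X)-c(X)|\,1\{a(X)\ne a^*(X)\}\big].\tag{2}$$

We also write $\Delta_n(a)=R_n(a)-R_n(a^*)$.

### 2.2 Model Classes and Prior

We use Example 1 and the prior in Section 4.1 of PS. Model $j\in\{1,\dots,K\}$ has $q_j=\binom{d+j}{d}$ coefficients. A parameter $\theta$ consists of a degree $j$ and coefficients $(\theta_\alpha)_{|\alpha|\le j}$, and it defines

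$$m_\theta(x)=\sum_{|\alpha|\le j}\theta_\alpha x^\alpha,\qquad a_\theta(x)=\operatorname{sign}[m_\theta(x)-c(x)].$$

The largest degree $K$ may grow with $n$.

**Assumption 2** *(i) $q_K\le n$. (ii) The prior $\pi$ gives each model $j$ a weight $\pi(j)\ge n^{-A}$. (iii) Given $j$, the coefficients are iid $N(0,\sigma^2)$. The constants $A$ and $\sigma>0$ do not depend on $n$.*

Given (i), the three weighting schemes used by PS satisfy (ii). For a temperature $\lambda>0$, the Gibbs posterior is

$$\frac{d\hat\rho_\lambda}{d\pi}(\theta)\propto\exp[-\lambda R_n(a_\theta)].$$

We abbreviate $R(a_\theta)$ to $R(\theta)$ and write $R(\rho)=\int R(\theta)\,d\rho(\theta)$ for the risk of the Gibbs rule based on $\rho$. The same notation applies to $R_n$, $\Delta$ and $\Delta_n$. The measure $\hat\rho_\lambda$ minimizes $R_n(\rho)+D_{\mathrm{KL}}(\rho,\pi)/\lambda$ (PS, Corollary 3). Its majority vote is

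$$\hat a_\lambda(x)=\operatorname{sign}\int a_\theta(x)\,d\hat\rho_\lambda(\theta).$$

Throughout, $L=\log n$, $\gamma=d/(d+1)$, $E_n$ is the sample average, and $\operatorname{vol}$ is Lebesgue measure on $\mathcal X$. For a polynomial $p$, $\|p\|$ is the Euclidean norm of its coefficients. The positive constants $C$ and $\kappa$ may change from line to line. **Every result is asserted for $n\ge n_0$.** The constants and $n_0$ depend only on $d,\sigma,A,B$ and, where they appear, on the quantities $k,\beta,\tau,c_1,\dots,c_J$ introduced below.

## 3 PAC-Bayesian Analysis Under the Polynomial Prior

### 3.1 A Training Sample Bound

High-order monomials are small on $\mathcal X$. They affect the decision only where $m_\theta$ is extremely close to $c$, and the prior makes it unlikely that this happens on a set of appreciable volume. The first lemma turns this observation into an effective degree.

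**Lemma 1** *Let Assumption 2 hold and let $c$ be any measurable cutoff. There is a measurable function $T(\theta)\in\{1,2,\dots\}$, depending neither on the sample nor on the weights $\pi(j)$, with the following properties.*

*(a) $\pi(T>t)\le2\exp(-t^{d+1})$ for every integer $t\ge0$.*

*(b) For every $\theta$ there are polynomials $m^-$ and $m^+$ of degree at most $\min\{K,\lceil20LT(\theta)\rceil\}$ such that $m^-\le m_\theta\le m^+$ on $\mathcal X$, and the rules $\operatorname{sign}(m^\pm-c)$ differ on a set of volume at most $1/n$.*

**Lemma 2** *Let Assumptions 1 and 2 hold. Fix $\epsilon\in(0,1)$, a rule $a^\circ$, and a measurable function $g(x,y)$ with $|g|\le1$. Define*

$$f_\theta(x,y)=g(x,y)1\{a_\theta(x)\ne a^\circ(x)\},\qquad \omega_\theta=\frac{L\min\{q_K,(LT(\theta))^d\}+\log(1/\epsilon)}{n}.$$

*With probability at least $1-\epsilon$, for all $\theta$ simultaneously,*

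$$|E_nf_\theta-Ef_\theta|\le C\Big(\sqrt{\omega_\theta E|f_\theta|}+\omega_\theta\Big).$$

Up to logarithms, a posterior must therefore spend $t^{d+1}$ units of divergence to acquire $t^d$ effective parameters. This gives the following bound.

**Theorem 3** *Let Assumptions 1 and 2 hold and let $\epsilon\in(0,1)$. With probability at least $1-\epsilon$, for all $\rho$ simultaneously,*

$$|R(\rho)-R_n(\rho)|\le C\sqrt{\frac{L^{d+1}\min\big\{q_K,\,[1+D_{\mathrm{KL}}(\rho,\pi)]^{\gamma}\big\}+\log(1/\epsilon)}{n}}.$$

Theorem 11(b) of PS becomes uninformative once the divergence is of order $n$. Theorem 3 remains informative up to order $n^{1+1/d}$, apart from logarithms. The gain is in the exponent, and we have not optimized the constant or the power of $L$.

### 3.2 An Oracle Inequality for Tiered Cutoffs

**Assumption 3** *For a fixed integer $k$ with $1\le k\le K$, there are distinct polynomials $c_1,\dots,c_J$ of degree at most $k$ such that $c(x)\in\{c_1(x),\dots,c_J(x)\}$ for every $x$.*

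The regions on which the tiers apply may be arbitrary measurable sets. The next lemma bounds the coefficients needed to reproduce a rule of degree $k$ to a given accuracy.

**Lemma 4** *Let Assumptions 1(iii) and 3 hold. For every polynomial $m^*$ of degree at most $k$ and every $h\in(0,1)$, there is a polynomial $m^\circ$ of degree at most $k$ with $\|m^\circ\|\le Ch^{-k}$ such that, outside a set of volume at most $Ch$,*

$$\operatorname{sign}(m^\circ-c)=\operatorname{sign}(m^*-c)\qquad\text{and}\qquad|m^\circ-c|\ge\kappa h^{2k}.$$

*If $J=1$, one can take $\|m^\circ\|\le C$.*

Let $R_k^*$ be the infimum of $R(\theta)$ over model $k$. Lemma 4 provides a distribution with risk at most $R_k^*+Ch$ and divergence of order $L+h^{-2k}$. Inserting it in Theorem 8(c) of PS gives a bound of order $h+h^{-2k}/\lambda+\lambda/n$, which at best is $n^{-1/(2+2k)}$. Theorem 3 gives more. For $r>0$, define

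$$e_n(r)=\min\Big\{\sqrt{q_K/n},\ n^{-1/(2+2\gamma r)}\Big\}.\tag{3}$$

**Theorem 5** *Let Assumptions 1–3 hold and set $\lambda=e_n(k)^{-(2k+1)}$. The following hold with probability at least $1-1/n$.*

*(a) $R(\hat\rho_\lambda)\le R_k^*+CL^{d+1}e_n(k)$.*

*(b) If $R_k^*=R(a^*)$, then $\Delta(\hat a_\lambda)\le CL^{d+1}e_n(k)$.*

When $2k>d+1$, this temperature exceeds $n$ by a polynomial factor. The term $\lambda/n$ then makes the oracle inequality of PS trivial.

## 4 Lower Bounds

### 4.1 The Prior Cost of Fitting Noise

Let $Q=[-1/2,-1/4]\times[-1/2,1/2]^{d-1}$. On a region where the cutoff is constant, fitting the noise in $M^d$ cells costs only about $M^{d+1}$ units of log prior mass.

**Lemma 6** *Let Assumptions 1 and 2 hold with $b\equiv1$. Suppose that $c=1/2$ on $Q$, that $X$ has constant density on $Q$, and that for some $\delta\in[0,1/4]$,*

$$\Pr(X\notin Q)\le\delta,\qquad |P-1/2|\le\delta\ \text{ on }Q.$$

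*There are constants $C_0\ge1$ and $\kappa_0>0$ such that the following holds with probability at least $1-n^{-2}$. For every integer $M$ with $M^d\ge C_0(L+n\delta^2)$ and $M\le K/C_0$, there is a set $\Theta_M$, depending on the sample but not on the weights $\pi(j)$, for which*

$$\pi(\Theta_M)\ge\exp(-C_0LM^{d+1}),\qquad \sup_{\theta\in\Theta_M}\Delta_n(\theta)\le-\kappa_0\sqrt{M^d/n}.$$

A first consequence is that the power $\gamma$ in Theorem 3 cannot be lowered.

**Corollary 7** *Let Assumptions 1(i) and 2 hold, let $X$ be uniform on $Q$, and let $b\equiv1$ and $c\equiv P\equiv1/2$. With probability at least $1-1/n$, for every $z\in[L^4,K^{d+1}]$ there is a $\rho$ with*

$$D_{\mathrm{KL}}(\rho,\pi)\le z\qquad\text{and}\qquad R(\rho)-R_n(\rho)\ge\kappa\sqrt{\frac{z^\gamma}{nL}}.$$

### 4.2 A Two-Tier Decision Problem

**Example 1** Fix an integer $k\ge1$ and a number $\beta\in[0,k)$. The preferences are

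$$b\equiv1,\qquad c(x)=\tfrac12+\tfrac14x_1^\beta\,1\{x_1>0\}.$$

For $\beta=0$ the cutoff takes the two values $1/2$ and $3/4$. For $\beta=1$ it is continuous with a kink.

Given $0<h\le1/(16k)$, define intervals and slabs by

$$I_l=[-2(k-l)h,\ -2(k-l)h+h]\quad(0\le l<k),\qquad I_k=[h,2h],$$

$$S_l=I_l\times[-1/2,1/2]^{d-1}\quad(0\le l\le k).$$

The density of $X$ is $1$ on $S_0,\dots,S_{k-1}$ and $1/16$ on $S_k$. The remaining mass is uniform on $Q$, so the density is at most $4$. On $S_l$, the outcome is $Y=(-1)^{k-l}$ with probability one. On $Q$, $P=1/2+(-1)^kh$.

Let $z_l$ be the midpoint of the gap between $I_{l-1}$ and $I_l$. The index

$$\tfrac12+(2/h)^k\prod_{l=1}^k(x_1-z_l)$$

produces $a^*$ on the support of $X$. Model $k$ is therefore correctly specified in the sense of Elliott and Lieli (2013).

**Theorem 8** *Let Assumptions 1(i) and 2 hold with $n^\tau\le q_K\le n^{1-\tau}$ for a fixed $\tau\in(0,1/2]$. Consider Example 1 with $h=e_n(k-\beta)/L^d$. With probability at least $1-1/n$, the following hold simultaneously for all weights $\pi(j)$ allowed by Assumption 2.*

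*(a) For every $\lambda>0$,*

$$\Delta(\hat\rho_\lambda)\ge\frac{e_n(k-\beta)}{2L^{3d+2}}.$$

*(b) If $\beta=0$, then for every $0<\lambda\le\exp(n^{\tau/(2d)})$,*

$$\Delta(\hat a_\lambda)\ge\frac{e_n(k)}{128L^d}.$$

Since the bounds are simultaneous, they also hold when $\lambda$ and the weights are chosen from these ranges by cross-validation.

For $\beta=0$, Example 1 satisfies the assumptions of Theorem 5 with $B=4$. Hence $e_n(k)$ is, up to logarithms, the exact worst-case regret of both methods over correctly specified DGPs with densities bounded by $4$, at the best temperature in the stated ranges.

The rate has two regimes. If $q_K\le n^{\gamma k/(1+\gamma k)}$, it is $\sqrt{q_K/n}$, which is the guarantee for unpenalized maximum utility over the largest model. Aggregation then gives no worst-case benefit, although model $k$ contains the optimal rule. For larger $q_K$, the rate is $n^{-1/(2+2\gamma k)}$. Table 1 gives some values.

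Table 1: Regret rates up to logarithms, for $n^{\gamma k/(1+\gamma k)}\le q_K\le n^{1-\tau}$

| $d$ | $k$ | Constant cutoff (upper bound) | Two tiers (exact) | Two tiers (bound from PS, Theorem 8(c)) |
|---|---|---|---|---|
| 1 | 1 | $n^{-1/2}$ | $n^{-1/3}$ | $n^{-1/4}$ |
| 1 | 3 | $n^{-1/2}$ | $n^{-1/5}$ | $n^{-1/8}$ |
| 2 | 3 | $n^{-1/2}$ | $n^{-1/6}$ | $n^{-1/8}$ |

## 5 Restoring the Root-$n$ Rate

The slow rate arises because the coefficient on $c(x)$ is fixed. Suppose instead that the cutoff is included as a regressor in every model:

$$a_{\theta,\zeta}(x)=\operatorname{sign}\big[m_\theta(x)+\zeta c(x)-c(x)\big],\tag{4}$$

where $\zeta\sim N(0,\sigma^2)$ is independent of $\theta$ under the prior. The whole expression can now be rescaled, as in (1).

**Theorem 9** *Let Assumptions 1–3 hold and set $\lambda=\sqrt{nL}$. Suppose that either (i) $J=1$, or (ii) the posterior is formed over the rules in (4). With probability at least $1-1/n$,*

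$$R(\hat\rho_\lambda)\le R_k^*+C\sqrt{L/n}.$$

*If $R_k^*=R(a^*)$, the majority vote satisfies a bound of the same form.*

Case (i) is the familiar type of result found in Alquier et al. (2016), and is included for comparison. Case (ii) shows that the loss in Theorem 8 comes from the parameterization and the prior. It is not inherent in the two-tier decision problem.

## 6 Conclusion

For polynomial rules with normal priors of fixed variance, the shape of known preferences can change the rate of PAC-Bayesian aggregation. Under our assumptions, the divergence in the training sample bound can be raised to the power $d/(d+1)$. The resulting regret exponent for tiered cutoffs is exact, and one additional coefficient restores the root-$n$ rate.

Some cases remain open. For $\beta>0$ we do not have a matching upper bound. Theorem 8(b) does not cover temperatures above $\exp(n^{\tau/(2d)})$. Theorems 3 and 5 use the decay of monomials on $\mathcal X$, so they are not established for covariates on a larger scale. The lower bounds apply to any covariate space containing $\mathcal X$.

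## 7 Appendix of Proofs

Besides the Hoeffding, bounded difference and Harnack inequalities, we use four standard facts.

**(F1)** For fixed $c$, the rules $\operatorname{sign}(p-c)$ with $\deg p\le s$ have VC dimension at most $q_s$. They therefore produce at most $(2n+1)^{q_s}$ patterns on $2n$ points (Anthony and Bartlett, 2009, Theorems 3.5 and 3.6).

**(F2)** Suppose a class of sets has at most $N$ traces on any $2n$ points, and put $w=\log(8N/\delta)/n$. With probability at least $1-\delta$, every set $S$ in the class satisfies $|E_n1_S-E1_S|\le2\sqrt{wE1_S}+4w$. This combines the two relative deviation bounds in Boucheron et al. (2005, Theorem 5.1).

**(F3)** If $\deg p\le k$ and $D\subset\mathcal X$ has positive volume, then $\sup_{\mathcal X}|p|\le(4d/\operatorname{vol}D)^k\sup_D|p|$ (Brudnyi and Ganzburg, 1973). By equivalence of norms, $\operatorname{vol}\{|p|\le h^k\|p\|\}\le Ch$ for $p\ne0$.

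**(F4)** A $\Lambda$-Lipschitz function on $\mathcal X$ is within $C\Lambda/j$, in the supremum norm, of a polynomial of degree at most $j$. This is Jackson's theorem; see Newman and Shapiro (1964).

### 7.1 Proofs for Section 3

The proof of Lemma 1 uses the following estimate.

**Lemma 10** *Suppose the lexicographically largest monomial of $p$ is $x^\alpha$ and has coefficient one. Then $\operatorname{vol}\{|p|<u^{|\alpha|}\}\le2u|\alpha|$ for every $u>0$.*

**Proof of Lemma 10.** We use induction on the number of variables, the case of no variables being trivial. Let $g(x_2,\dots,x_d)$ be the coefficient of $x_1^{\alpha_1}$ in $p$. By the induction hypothesis, $|g|\ge u^{|\alpha|-\alpha_1}$ outside a set of measure at most $2u(|\alpha|-\alpha_1)$. At any remaining $(x_2,\dots,x_d)$, write $p=g\prod_{i=1}^{\alpha_1}(x_1-z_i)$ with complex $z_i$. Every linear factor has modulus at least $u$ outside a set of $x_1$ of length at most $2u\alpha_1$. ■

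**Proof of Lemma 1.** For $t\ge1$, put $s_t=\lceil20Lt\rceil$ and $\eta_t=2^{-s_t/2}$, so that $\eta_t\le n^{-6t}$. Call a parameter $\theta$ in model $j$ *$t$-regular* if $j\le s_t$, or if both

$$\sum_{|\alpha|>s_t}|\theta_\alpha|2^{-|\alpha|}\le\eta_t\qquad\text{and}\qquad\operatorname{vol}\{|m_\theta-c|\le2\eta_t\}\le\frac1n.\tag{5}$$

Let $T(\theta)$ be the smallest $t$ for which $\theta$ is $t$-regular.

Part (a). The case $t=0$ is trivial. For $t\ge1$, it suffices to show that in each model $j>s_t$, each condition in (5) fails with prior probability at most $\exp(-t^{d+1})$. Note that $t<j\le n$.

There are at most $n$ coefficients. If the first condition fails, then $\max_\alpha|\theta_\alpha|>1/(n\eta_t)\ge n^{5t}$. This has probability at most $2n\exp[-n^{10t}/(2\sigma^2)]\le\exp(-t^{d+1})$.

For the second condition, let $N=q_t$. List the multi-indices of degree at most $t$ in increasing lexicographic order as $\alpha^{(1)},\dots,\alpha^{(N)}$. For points $\xi_1,\dots,\xi_l\in\mathcal X$, let

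$$V_l=\det\big(\xi_i^{\alpha^{(i')}}\big)_{i,i'\le l},\qquad V_0=1.$$

If $V_{l-1}\ne0$, expansion along the last row gives $V_l=V_{l-1}\,p(\xi_l)$, where $p$ satisfies the hypothesis of Lemma 10 with $\alpha=\alpha^{(l)}$. Take $u=1/(4nt)$. For any $D$ with $\operatorname{vol}D\ge1/n$, Lemma 10 gives $\int_D|p|\ge u^t/(2n)$. Integrating one point at a time, we obtain

$$\int_{D^N}|V_N|\ge\Big(\frac{u^t}{2n}\Big)^N.\tag{6}$$

Now fix points with $V_N\ne0$ and condition on the coefficients of degree greater than $t$. The vector $(m_\theta(\xi_i))_{i\le N}$ has a normal density bounded by $(2\sigma)^{-N}/|V_N|$. With $D_\theta=\{|m_\theta-c|\le2\eta_t\}$, it follows that

$$|V_N|\cdot\pi(\xi_1,\dots,\xi_N\in D_\theta\mid j)\le(2\eta_t/\sigma)^N.$$

Integrate over $\mathcal X^N$, which has volume one. Fubini's theorem and (6) yield

$$\pi(\operatorname{vol}D_\theta>1/n\mid j)\le\Big[\frac{4n\eta_t(4nt)^t}{\sigma}\Big]^N\le n^{-tN}\le\exp(-t^{d+1}).$$

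Here we used $(4nt)^t\le n^{3t}$, $N\ge t^d/d!$ and $n\ge n_0$.

Part (b). Let $t=T(\theta)$. If $j\le s_t$, take $m^\pm=m_\theta$. Otherwise, truncate $m_\theta$ at degree $s_t$ and add $\pm\eta_t$. The first condition in (5) gives $m^-\le m_\theta\le m^+$. The two rules differ only where $m^-\le c<m^+$, and there $|m_\theta-c|\le2\eta_t$. The second condition in (5) completes the proof. ■

**Proof of Lemma 2.** We can write

$$f_\theta=\sum_{\iota,\iota'\in\{-1,1\}}\iota'\int_0^11\{a_\theta=\iota,\ a^\circ=-\iota,\ \iota'g>v\}\,dv.\tag{7}$$

For $s\le K$, let $\mathcal S_s$ consist of the sets in (7) with $a_\theta$ replaced by any rule $\operatorname{sign}(p-c)$ with $\deg p\le s$. By (F1), $\mathcal S_s$ has at most $4(2n+1)^{q_s+1}$ traces on $2n$ points. Apply (F2) to each $\mathcal S_s$ with $\delta=\epsilon/K$.

Given $\theta$, let $s=\min\{K,\lceil20LT(\theta)\rceil\}$. The corresponding $w$ in (F2) is at most $C\omega_\theta$. By Lemma 1(b), each set $S$ in (7) lies between two members of $\mathcal S_s$ whose probabilities differ by at most $B/n\le B\omega_\theta$. Therefore

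$$|E_n1_S-E1_S|\le C\big(\sqrt{\omega_\theta E1_S}+\omega_\theta\big).$$

Integrate over $v$, apply Jensen's inequality, and sum the four terms. ■

**Proof of Theorem 3.** The loss of $a_\theta$ equals the loss of the constant rule $a^\circ\equiv1$ plus $y\psi(x,y)1\{a_\theta\ne a^\circ\}$. Apply Hoeffding's inequality to the first term and Lemma 2 to the second, each with $\epsilon/2$. Since also $|R-R_n|\le1$, we get

$$|R(\theta)-R_n(\theta)|\le C\sqrt{\omega_\theta}\qquad\text{for all }\theta.\tag{8}$$

By Lemma 1(a),

$$\int\exp\big[\tfrac12(T-1)^{d+1}\big]d\pi\le\sum_{t\ge0}2\exp\big(-\tfrac12t^{d+1}\big)\le6.$$

The change-of-measure inequality (PS, Corollary 3(b)) then gives $\int(T-1)^{d+1}d\rho\le2[D_{\mathrm{KL}}(\rho,\pi)+\log6]$. Consequently,

$$\int T^d\,d\rho\le\Big(\int T^{d+1}d\rho\Big)^{\gamma}\le C[1+D_{\mathrm{KL}}(\rho,\pi)]^\gamma.$$

Integrating (8) and using Jensen's inequality proves the theorem. ■

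**Proof of Lemma 4.** For each $l$, write $m^*=c_l+t_lp_l$, where $t_l=\|m^*-c_l\|$ and $\|p_l\|=1$. If $t_l=0$, take $p_l\equiv-1$. In either case $\operatorname{sign}(m^*-c_l)=\operatorname{sign}p_l$.

If $J=1$, take $m^\circ=c_1+p_1$ and apply (F3). For $J\ge2$, put $\kappa_1=\min_{l\ne l'}\|c_l-c_{l'}\|/(2\sqrt{q_k})$ and use the first of the following cases that applies.

*Case 1: $\|m^*\|\ge2h^{-k}$.* Take $m^\circ=2h^{-k}m^*/\|m^*\|$. By (F3), $|m^*|\ge|m^\circ|>2$ outside a set of volume $Ch$. The two polynomials have the same sign and $0<c<1$, so the claim follows.

*Case 2: $t_l\ge\kappa_1h^k$ for all $l$.* Take $m^\circ=m^*$. By (F3), $\min_l|m^*-c_l|\ge\kappa_1h^{2k}$ outside a set of volume $Ch$.

*Case 3: $t_l<\kappa_1h^k$ for some $l$.* Take $m^\circ=c_l+\kappa_1h^kp_l$. Outside a set of volume $Ch$, (F3) gives $|p_l|>h^k$ and $|c_l-c_{l'}|>2\sqrt{q_k}\,\kappa_1h^k$ for all $l'\ne l$. Where $c=c_l$, the claim is immediate. Where $c=c_{l'}$, it follows because both $m^*$ and $m^\circ$ are within $\sqrt{q_k}\,\kappa_1h^k$ of $c_l$. ■

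**Proof of Theorem 5.** Part (a). Put $h=e_n(k)$, so that $h\ge n^{-1/2}$ and $h^{-2k}\ge L$. Choose $m^*$ with risk at most $R_k^*+h$, and let $m^\circ$ be given by Lemma 4. Let $\rho^\circ$ be $\pi$ conditioned on a cube in model $k$, centered at the coefficients of $m^\circ$, whose side is a sufficiently small constant times $h^{2k}$.

Every rule in this cube agrees with $\operatorname{sign}(m^*-c)$ outside a set of volume $Ch$. Bounding the normal density from below on the cube gives

$$R(\rho^\circ)\le R_k^*+Ch,\qquad D_{\mathrm{KL}}(\rho^\circ,\pi)\le C(L+\|m^\circ\|^2)\le Ch^{-2k}.\tag{9}$$

Since $\rho^\circ$ is nonrandom, Hoeffding's inequality gives $R_n(\rho^\circ)\le R(\rho^\circ)+C\sqrt{L/n}$ with probability at least $1-1/(2n)$. Write $y=h^{2k}D_{\mathrm{KL}}(\hat\rho_\lambda,\pi)$. The minimizing property of $\hat\rho_\lambda$ and the choice $\lambda=h^{-(2k+1)}$ imply

$$R_n(\hat\rho_\lambda)+hy\le R_k^*+Ch\sqrt L.\tag{10}$$

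By (3), either $q_K/n=h^2$ or $h^{-2k\gamma}/n=h^2$. In both cases, Theorem 3 with $\epsilon=1/(2n)$ gives

$$R(\hat\rho_\lambda)-R_n(\hat\rho_\lambda)\le ChL^{(d+1)/2}\sqrt{1+y}\le h(1+y)+ChL^{d+1}.$$

Adding this to (10) proves the claim.

Part (b). If $\hat a_\lambda(x)\ne a^*(x)$, then $a_\theta(x)\ne a^*(x)$ with posterior probability at least $1/2$. By (2), $\Delta(\hat a_\lambda)\le2\Delta(\hat\rho_\lambda)$, and part (a) applies. ■

### 7.2 Proofs for Section 4.1

**Proof of Lemma 6.** *Step 1: a polynomial that follows the noise.* Divide $Q$ into $M^d$ congruent boxes by cutting each side into $M$ parts. The *core* of a box is the concentric box with half the side lengths. Distinct cores are at least $1/(8M)$ apart. Let $Z_l$ be the sum of the $Y_i$ for which $X_i$ lies in core $l$.

The function equal to $\operatorname{sign}Z_l$ on core $l$ extends to a $16M$-Lipschitz function from $\mathcal X$ to $[-1,1]$. By (F4), this extension is within $1/4$ of a polynomial of degree at most $j=\lceil CM\rceil$. Fix one such polynomial for each vector of signs. For $C_0$ large enough, $j\le K$.

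Add to it the smallest constant in $\{i/(4n):i=-n,\dots,n\}$ for which the resulting polynomial $p$ satisfies

$$|p(X_i)|\ge\frac1{8n},\qquad i=1,\dots,n.$$

Such a constant exists because each observation excludes at most one value. Then $\operatorname{sign}p=\operatorname{sign}Z_l$ on core $l$, and $|p|\le3/2$ on $\mathcal X$. The polynomial $p$ depends only on the covariates and on the outcomes inside the cores.

*Step 2: prior mass.* Expand $p$ in products of Chebyshev polynomials of $2x_1,\dots,2x_d$. Each expansion coefficient is at most $2^{d+1}$ in absolute value. By the three-term recurrence, the absolute monomial coefficients of each product sum to at most $5^j$. Hence there is a number $w=e^{-CM}$ such that the absolute coefficients of $wp$ sum to at most one.

Let $\Theta_M$ be the set of parameters in model $j$ whose coefficients differ from those of $1/2+wp$ by less than $w/(8n^2)$. Since $q_j\le n$, every $\theta\in\Theta_M$ satisfies $a_\theta(X_i)=\operatorname{sign}p(X_i)$ whenever $X_i\in Q$. Since also $q_j\le CM^d$,

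$$\pi(\Theta_M)\ge n^{-A}(\kappa w/n^2)^{q_j}\ge\exp(-C_0LM^{d+1}).$$

*Step 3: empirical gain.* On $Q$, the loss of action $a$ is $(1-Ya)/4$. Let $Q'$ be the part of $Q$ outside the cores. For $\theta\in\Theta_M$,

$$n\Delta_n(\theta)\le\#\{i:X_i\notin Q\}+\frac14\sum_{X_i\in Q}Y_ia^*(X_i)-\frac14\sum_{X_i\in Q'}Y_i\operatorname{sign}p(X_i)-\frac14\sum_l|Z_l|.\tag{11}$$

By Hoeffding's inequality, each of the first three terms is at most $n\delta+C\sqrt{nL}$ with probability at least $1-n^{-4}$. For the third term, we first condition on all covariates and on the outcomes in the cores, which fixes $p$.

For the last term, let $W=Z_l-Z_l'$, where $Z_l'$ is an independent copy of $Z_l$. Each observation contributes $1$ to $Z_l$ with probability at least $\kappa M^{-d}$, and likewise $-1$. Thus $v=EW^2\ge\kappa nM^{-d}$. This is bounded away from zero because $M^d\le d!\,q_K\le d!\,n$. Also $EW^4\le3v^2+4v$, so Hölder's inequality gives

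$$2E|Z_l|\ge E|W|\ge\frac{v^{3/2}}{(EW^4)^{1/2}}\ge\kappa\sqrt{nM^{-d}}.$$

Changing one observation changes $\sum_l|Z_l|$ by at most $2$. With probability at least $1-n^{-4}$, the bounded difference inequality therefore gives $\sum_l|Z_l|\ge\kappa\sqrt{nM^d}-C\sqrt{nL}$.

Substituting in (11),

$$n\Delta_n(\theta)\le C\big(n\delta+\sqrt{nL}\big)-\kappa\sqrt{nM^d}.$$

For $C_0$ large enough, this is at most $-\kappa_0\sqrt{nM^d}$. A union bound over the at most $n$ values of $M$ completes the proof. ■

**Proof of Corollary 7.** Apply Lemma 6 with $\delta=0$ and $M=\lfloor(z/(C_0L))^{1/(d+1)}\rfloor$. Then $M^d\ge\kappa(z/L)^\gamma\ge\kappa L^{3/2}$ and $M\le K/C_0$, so $M$ is admissible. The distribution $\rho=\pi(\cdot\mid\Theta_M)$ has divergence at most $z$. All rules have the same risk, so Hoeffding's inequality gives

$$R(\rho)-R_n(\rho)=R(a^*)-R_n(a^*)-\Delta_n(\rho)\ge\kappa_0\sqrt{M^d/n}-C\sqrt{L/n}\ge\kappa\sqrt{\frac{z^\gamma}{nL}}.$$

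The two events used have joint probability at least $1-1/n$. ■

### 7.3 Proofs for Section 4.2

The proof of Theorem 8 uses two further lemmas. Write $\partial_1$ for the derivative with respect to $x_1$.

**Lemma 11** *Under Assumption 2, for $i\in\{1,k\}$ and all $z>0$,*

$$\pi\Big(\sup_{\mathcal X}|\partial_1^im_\theta|\ge z\Big)\le2\exp(-\kappa z^2).$$

**Proof of Lemma 11.** On $\mathcal X$ we have $|\partial_1^ix^\alpha|\le w_\alpha:=\alpha_1^i2^{i-|\alpha|}$, and the sum $W$ of $w_\alpha$ over all multi-indices is finite. Set $\theta_\alpha=0$ for absent coefficients. By Jensen's inequality,

$$\exp\Big[\frac{(\sum_\alpha w_\alpha|\theta_\alpha|)^2}{4\sigma^2W^2}\Big]\le\sum_\alpha\frac{w_\alpha}{W}\exp\Big(\frac{\theta_\alpha^2}{4\sigma^2}\Big).$$

The right side has prior mean at most $\sqrt2$. Apply Markov's inequality. ■

**Lemma 12** *Let $T$ be defined for the constant cutoff $1/2$, and let $1\le u\le\sqrt n$. If $\sum_\alpha|\theta_\alpha|\le e^u$ and $m_\theta(x')>3/4$ for some $x'\in\mathcal X$, then $T(\theta)\le CuL^d$.*

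**Proof of Lemma 12.** We begin with a classical estimate in one variable. Let $g$ be a polynomial with $|g|\le e^v$ on the closed unit disc and $|g(t')|\ge e^{-v}$ for some $t'\in[-1/2,1/2]$, where $1\le v\le n$. We claim that

$$|g|\ge e^{-CvL}\ \text{ on }[-1/2,1/2],\text{ outside a set of length at most }1/(dn).\tag{12}$$

Let $z_1,\dots,z_s$ be the zeros of $g$ in $|z|\le3/4$, with multiplicity, and put $\mathcal B(z)=\prod_i(z-z_i)/(1-\bar z_iz)$. The maximum principle gives $|g/\mathcal B|\le e^v$ on the disc. Each factor of $\mathcal B(t')$ has modulus at most $(1/2+3/4)/(1+3/8)=10/11$. Hence $e^{-v}\le e^v(10/11)^s$, and $s\le Cv$.

The function $v-\log|g/\mathcal B|$ is nonnegative and harmonic on $|z|<3/4$, and it is at most $2v$ at $t'$. By Harnack's inequality, it is at most $Cv$ on $|z|\le1/2$. If $s=0$, this proves (12). Otherwise, remove the real points within $1/(2dns)$ of a zero. On the rest of the interval, $|\mathcal B|\ge(4dns)^{-s}\ge e^{-CvL}$, and (12) follows.

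Now let $f=m_\theta-1/2$. Then $|f|\le e^{2u}$ on the closed unit polydisc and $|f(x')|\ge e^{-2u}$. Put $v_i=2u(CL)^i$, with $C$ as in (12), and note that $v_d\le n$. Apply (12) to one coordinate at a time. By Fubini's theorem, for $i=1,\dots,d$,

$$|f(x_1,\dots,x_i,x'_{i+1},\dots,x'_d)|\ge e^{-v_i}$$

outside a set of $(x_1,\dots,x_i)$ of measure at most $i/(dn)$. In particular, $\operatorname{vol}\{|f|<e^{-v_d}\}\le1/n$.

For $t=\lceil v_d\rceil$, we have $2\eta_t<e^{-v_d}$ and $2^{-s_t}e^u\le\eta_t$. Both conditions in (5) hold, so $T(\theta)\le t$. ■

**Proof of Theorem 8.** Write $r=k-\beta$ and $e_n=e_n(r)$. From (3),

$$ne_n^2=\min\{q_K,\ n^{\gamma r/(1+\gamma r)}\},\qquad ne_n^2\le e_n^{-2\gamma r},\qquad h\le n^{-\tau/2}.\tag{13}$$

In particular, $ne_n^2$ is at least a fixed positive power of $n$. We repeatedly use the following consequence of the definition of $\hat\rho_\lambda$:

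$$\inf_{G}\Delta_n\ge\sup_{G'}\Delta_n+v\quad\Longrightarrow\quad\hat\rho_\lambda(G)\le e^{-\lambda v}\,\frac{\pi(G)}{\pi(G')}.\tag{14}$$

*Step 1: the sample event.* Let $\Delta^-(\theta)$ be the contribution to (2) from $\{x_1\le0\}$, and let $\mu(\theta)=\Pr(a_\theta(X)\ne a^*(X))$. On $\{x_1\le0\}$ the cutoff is $1/2$. From now on, $T$ and $\omega_\theta$ are defined for the constant cutoff $1/2$, with $\epsilon=n^{-2}$.

Apply Lemma 2 for this cutoff with $a^\circ=a^*$ and $g=\psi(x,y)\,y\,a^*(x)1\{x_1\le0\}$. Observations with $x_1>0$ contribute nonnegatively to $\Delta_n$, because $a^*$ makes no errors there. Thus, for all $\theta$,

$$\Delta_n(\theta)\ge\Delta^-(\theta)-C\Big(\sqrt{\omega_\theta\mu(\theta)}+\omega_\theta\Big).\tag{15}$$

We also require the event of Lemma 6, with $\delta=(k+1)h$.

Finally, let $a^\dagger$ equal $-1$ on $S_k$ and $a^*$ elsewhere. We require $\Delta_n(a^\dagger)\le\Delta(a^\dagger)+C\sqrt{L/n}$, which fails with probability at most $n^{-2}$ by Hoeffding's inequality.

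These three events have joint probability at least $1-1/n$. They involve neither $\lambda$ nor the weights, and the rest of the proof is deterministic.

*Step 2: capturing the feature is unlikely under the prior.* A *line* is a subset of $\mathcal X$ on which $(x_2,\dots,x_d)$ is fixed. Suppose that on some line, $a_\theta$ agrees with $a^*$ at points $\xi_l\in I_l$ for every $l=0,\dots,k$. Let $f$ be the restriction of $m_\theta-1/2$ to this line. Then $(-1)^{k-l}f(\xi_l)\ge0$ for all $l$, and $f(\xi_k)>h^\beta/4$. Every term of the divided difference is nonnegative, so

$$f[\xi_0,\dots,\xi_k]=\sum_{l=0}^k\frac{f(\xi_l)}{\prod_{l'\ne l}(\xi_l-\xi_{l'})}\ge\frac{h^{-r}}{4(2k+2)^k}.$$

The left side equals $f^{(k)}/k!$ at an intermediate point. Hence $\theta$ belongs to

$$F=\Big\{\theta:\sup_{\mathcal X}|\partial_1^km_\theta|\ge\frac{h^{-r}}{4(2k+2)^k}\Big\}.$$

We have shown that

$$\theta\notin F\ \Longrightarrow\ \text{on every line, }a_\theta\ne a^*\text{ throughout at least one }I_l.\tag{16}$$

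By Lemma 11, there is an integer $t_0\ge\kappa h^{-2r/(d+1)}$ such that $\pi(F)\le2\exp(-t_0^{d+1})$.

*Step 3: comparison sets.* For $t\ge t_0$, put $v_t=\min\{t,K\}$ and $M_t=\lfloor v_t/L\rfloor$. By (13),

$$K^d\ge2^{-d}q_K\ge\kappa ne_n^2,\qquad t_0^d\ge\kappa h^{-2\gamma r}\ge\kappa ne_n^2.$$

Thus $M_t^d\ge\kappa ne_n^2/L^d=\kappa L^dnh^2$. This exceeds $C_0(L+n\delta^2)$, and $M_t\le K/C_0$. Lemma 6 applies and gives

$$\pi(\Theta_{M_t})\ge\exp\big(-\tfrac12t^{d+1}\big),\qquad\sup_{\Theta_{M_t}}\Delta_n\le-\kappa\sqrt{\frac{v_t^d}{nL^d}}\le-h.\tag{17}$$

For the first inequality we used $C_0LM_t^{d+1}\le C_0t^{d+1}/L^d$.

Part (a). Let $\mu_0=L^{-(2d+2)}$ and $G=\{\theta:\Delta(\theta)<h\mu_0\}$. On the support of $X$ we have $|P-c|\ge h$, so $\mu(\theta)<\mu_0$ on $G$. On the slabs, $|P-c|\ge1/4$ and the density is at least $1/16$. By (16), $\Delta\ge h/64$ outside $F$, and therefore $G\subset F$.

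Partition $G$ into the sets

$$G_{t_0}=G\cap\{T\le t_0+1\},\qquad G_t=G\cap\{T=t+1\}\quad(t>t_0).$$

By Step 2 and Lemma 1(a), $\pi(G_t)\le2\exp(-t^{d+1})$ for every $t\ge t_0$.

On $G_t$ we have $\omega_\theta\le CL^{d+1}v_t^d/n$. We also have $\omega_\theta\le CLn^{-\tau}\le\mu_0$. Hence (15) gives

$$\inf_{G_t}\Delta_n\ge-C\sqrt{\frac{\mu_0L^{d+1}v_t^d}{n}}=-\frac{C}{\sqrt L}\sqrt{\frac{v_t^d}{nL^d}}\ge\sup_{\Theta_{M_t}}\Delta_n.$$

By (14) with $v=0$ and (17), for every $\lambda>0$,

$$\hat\rho_\lambda(G)\le\sum_{t\ge t_0}2\exp\big(-\tfrac12t^{d+1}\big)\le\frac12.$$

It follows that $\Delta(\hat\rho_\lambda)\ge h\mu_0/2$, which is the stated bound.

Part (b). Now $\beta=0$ and $r=k$. We distinguish two ranges of temperatures.

*Case 1: $\lambda\le L^2/h$.* Define

$$U=\Big\{\theta:\sup_{\mathcal X}|\partial_1m_\theta|\ge\frac1{16h}\Big\},\qquad W=\Big\{\theta:\tfrac12<m_\theta<\tfrac34\text{ on }\mathcal X\Big\}.$$

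Lemma 11 gives $\pi(U)\le2\exp(-\kappa h^{-2})$. A fixed neighborhood of the constant $5/8$ in model 1 shows that $\pi(W)\ge\kappa n^{-A}$. Since $0\le R_n\le1$ and $h\le n^{-\tau/2}$,

$$\frac{\hat\rho_\lambda(U)}{\hat\rho_\lambda(W)}\le e^\lambda\frac{\pi(U)}{\pi(W)}<1.$$

Take $x\in S_{k-1}$ and $x'\in S_k$ on the same line. They are at most $4h$ apart. The difference $a_\theta(x')-a_\theta(x)$ is positive only if $m_\theta(x')-m_\theta(x)>1/4$, which requires $\theta\in U$. On $W$ the difference equals $-2$. Its posterior mean is therefore negative, and the vote cannot be both $-1$ at $x$ and $1$ at $x'$.

On every line, the vote thus differs from $a^*$ throughout $I_{k-1}$ or throughout $I_k$. This gives $\Delta(\hat a_\lambda)\ge h/64$.

*Case 2: $L^2/h<\lambda\le e^u$, where $u=n^{\tau/(2d)}$.* Let $H$ be the set of $\theta$ for which $a_\theta=1$ on more than one eighth of $S_k$ by volume. We show that $\hat\rho_\lambda(H)\le1/8$ by splitting $H$ into three parts. All $o(\cdot)$ terms are uniform in $\lambda$, $\theta$ and the weights.

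First, let $H_1=H\cap\{\sum_\alpha|\theta_\alpha|>e^u\}$. Then

$$\hat\rho_\lambda(H_1)\le e^\lambda\pi(H_1)\le2n\exp\Big(e^u-\frac{e^{2u}}{2\sigma^2n^2}\Big)=o(1).$$

Every $\theta\in H\setminus H_1$ has $m_\theta>3/4$ somewhere, so Lemma 12 gives

$$\omega_\theta\le CL^{d(d+1)+1}n^{\tau/2-1}.$$

Since $\gamma k\ge1/2$ and $\tau\le1/2$, (13) gives $ne_n^2\ge n^{2\tau/3}$. Hence $\omega_\theta=o(h^2)$, and (15) implies

$$\Delta_n(\theta)\ge\Delta^-(\theta)-o(h)\qquad\text{on }H\setminus H_1.\tag{18}$$

Second, let $H_2=(H\setminus H_1)\cap F$. By (18), $\Delta_n\ge-h$ on $H_2$. Comparing with $\Theta_{M_{t_0}}$ through (14) and (17),

$$\hat\rho_\lambda(H_2)\le2\exp\big(-\tfrac12t_0^{d+1}\big)=o(1).$$

Third, let $H_3=H\setminus(H_1\cup F)$. If $\theta\in H_3$, then $a_\theta=a^*$ somewhere in $I_k$ on a set of lines of measure at least $1/8$. When $d=1$, this set is the single line, which has measure one. By (16), on each of these lines $a_\theta\ne a^*$ throughout some $I_l$ with $l<k$. There the density is $1$ and $|P-c|=1/2$, so $\Delta^-(\theta)\ge h/16$.

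Compare $H_3$ with the index $1/2-\prod_{l=1}^{k-1}(x_1-z_l)$, where an empty product equals one. This index has bounded coefficients, produces $a^\dagger$ on the support of $X$, and stays at least $(h/2)^{k-1}$ away from $c$ there. A cube around it in model $k$, with prior mass at least $n^{-C}$, therefore consists of parameters that all produce $a^\dagger$ on the support. On this cube, Step 1 gives

$$\Delta_n\le\Delta(a^\dagger)+o(h)=h/64+o(h).$$

By (18), we may apply (14) with $v=h/32$:

$$\hat\rho_\lambda(H_3)\le n^Ce^{-\lambda h/32}\le n^Ce^{-L^2/32}=o(1).$$

Thus $\hat\rho_\lambda(H)\le1/8$. The average over $x\in S_k$ of $\hat\rho_\lambda(a_\theta(x)=1)$ is then at most $1/4$. By Markov's inequality, the vote equals $1$ on at most half of $S_k$. Therefore

$$\Delta(\hat a_\lambda)\ge\frac12\cdot\frac h{16}\cdot\frac14=\frac h{128}.$$

Together with Case 1, this proves part (b). ■

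### 7.4 Proofs for Section 5

**Proof of Theorem 9.** Choose $m^*$ with risk at most $R_k^*+1/n$, and apply Lemma 4 with $h=1/n$.

In case (i), $\|m^\circ\|\le C$. The construction leading to (9) gives a distribution $\rho^\circ$ with

$$R(\rho^\circ)\le R_k^*+C/n,\qquad D_{\mathrm{KL}}(\rho^\circ,\pi)\le CL.\tag{19}$$

In case (ii), let $s=1/(1+\|m^\circ\|)$, and take $m_\theta=sm^\circ$ and $\zeta=1-s$. This parameter has norm at most $2$, and the expression inside the sign in (4) is $s(m^\circ-c)$. Its absolute value is at least $n^{-C}$ outside a set of volume $C/n$. Conditioning the prior on a cube of side $n^{-C'}$ around this parameter, for a sufficiently large constant $C'$, again gives (19).

For losses in $[0,1]$, Theorem 8(c) of PS, with $U_{\max}=1/2$ and $\epsilon=1/n$, shows that with probability at least $1-1/n$,

$$R(\hat\rho_\lambda)\le R(\rho^\circ)+\frac2\lambda\Big[D_{\mathrm{KL}}(\rho^\circ,\pi)+\frac{\lambda^2}{8n}+\log(2n)\Big].$$

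Substituting (19) and $\lambda=\sqrt{nL}$ proves the bound for the Gibbs rule. The bound for the vote follows as in Theorem 5(b). ■

## References

Alquier, P., Ridgway, J., and Chopin, N. (2016). On the properties of variational approximations of Gibbs posteriors. *Journal of Machine Learning Research*, 17(236):1–41.

Anthony, M. and Bartlett, P. L. (2009). *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

Audibert, J.-Y. and Bousquet, O. (2007). Combining PAC-Bayesian and generic chaining bounds. *Journal of Machine Learning Research*, 8:863–889.

Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375.

Brudnyi, Y. A. and Ganzburg, M. I. (1973). On an extremal problem for polynomials in $n$ variables. *Mathematics of the USSR-Izvestiya*, 7:345–356.

Castillo, I. (2008). Lower bounds for posterior rates with Gaussian process priors. *Electronic Journal of Statistics*, 2:1281–1299.

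Catoni, O. (2007). *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. IMS Lecture Notes–Monograph Series 56.

Elliott, G. and Lieli, R. P. (2013). Predicting binary outcomes. *Journal of Econometrics*, 174(1):15–26.

Grünwald, P. and Langford, J. (2007). Suboptimal behavior of Bayes and MDL in classification under misspecification. *Machine Learning*, 66:119–149.

Krishnapur, M. (2006). Overcrowding estimates for zeroes of planar and hyperbolic Gaussian analytic functions. *Journal of Statistical Physics*, 124:1399–1423.

Livni, R. and Moran, S. (2020). A limitation of the PAC-Bayes framework. *Advances in Neural Information Processing Systems*, 33.

Maurer, A. (2004). A note on the PAC Bayesian theorem. arXiv:cs/0411099.

Newman, D. J. and Shapiro, H. S. (1964). Jackson's theorem in higher dimensions. In *On Approximation Theory*, pages 208–219. Birkhäuser.

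Pellatt, D. F. and Sun, Y. (n.d.). Binary forecast and decision rules via PAC Bayesian model aggregation. Working paper, University of California, San Diego.

Shawe-Taylor, J., Bartlett, P. L., Williamson, R. C., and Anthony, M. (1998). Structural risk minimization over data-dependent hierarchies. *IEEE Transactions on Information Theory*, 44(5):1926–1940.

Su, J.-H. (2021). Model selection in utility-maximizing binary prediction. *Journal of Econometrics*, 223(1):96–124.

van der Vaart, A. W. and van Zanten, J. H. (2009). Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Annals of Statistics*, 37(5B):2655–2675.

van der Vaart, A. W. and van Zanten, J. H. (2011). Information rates of nonparametric Gaussian process methods. *Journal of Machine Learning Research*, 12:2095–2119.

Zhu, X., Ohannessian, M. I., and Srebro, N. (2026). Overfitting and generalizing with (PAC) Bayesian prediction in noisy binary classification. arXiv:2603.22644.
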